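\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,array}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Diag}{\operatorname{Diag}}
\newcommand{\bL}{\hat{\beta}_{\rm LSTD}}
\newcommand{\bD}{\hat{\beta}_{\rm diag}}

\title{On the Statistical Inefficiency of LSTD under Diagonal Dynamics:\\ A Proof by Counting Orthogonal Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner who knows that the components of a system evolve independently can evaluate a policy with much less data. Cheikhi and Russo quantified this for linear systems in dimension $d$: the asymptotic mean-squared error of least-squares temporal difference learning (LSTD) is $\Theta(d)$ times that of a plug-in estimator that fits diagonal dynamics. We give a short, self-contained proof with exact constants that uses no central limit or ergodic theorem. To first order, each coordinate of the LSTD error is a sum of $d+1$ orthogonal terms, and the plug-in error consists of two of them. We also show that the raw mean-squared errors are infinite, so that the original statement needs an interpretation. Our proof covers the one implicit in the original argument, through limit laws, and a second one in terms of finite-sample expectations.
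\end{abstract}

\section{Introduction}

Value-based methods can use prior knowledge about a system only to the extent that it is visible in the class of value functions. \citet{cheikhi2024} develop this point through several case studies. Their main quantitative result, Theorem 5.2 of their paper, concerns a linear system with dynamics $A=\lambda I_d$ and reward vector $\theta=\boldsymbol 1_d$, whose value function is $x\mapsto\beta^\top x$. It compares LSTD with a model-based estimator that knows $A$ to be diagonal, and reads
\begin{equation}\label{eq:claim}
\lim_{n\to\infty}\frac{\E\|\bL-\beta\|^2}{\E\|\bD-\beta\|^2}=\Theta(d).
\end{equation}
Their proof derives the Gaussian limit law of each estimator and compares the covariances. We show that neither law is needed.

\paragraph{Where the factor $d$ comes from.}
The system has $d+1$ sources of noise, one in the reward and one in each state component. In a finite sample, the $i$-th state component has a small accidental correlation with each source. These $d+1$ sample correlations are orthogonal random variables with the same variance.
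\begin{quote}
\emph{When estimating $\beta_i$, LSTD pays for all $d+1$ accidental correlations. The diagonal estimator pays for two.}
\end{quote}
To turn this count into a proof, we need only control a quadratic remainder. One fourth-moment bound does so for both estimators. Table~\ref{table:summary} compares the two arguments.

\paragraph{How the theorem must be read.}
Taken literally, the fraction in \eqref{eq:claim} is $\infty/\infty$ for every $n>d$, because both estimators divide by a quantity that can be arbitrarily close to zero (Proposition~\ref{prop:infinite}). No proof of the literal statement is therefore possible. What the original argument computes is the ratio of the second moments of the limit laws. We prove that statement, with the same constants. We also prove \eqref{eq:claim} with ordinary expectations when the estimates are projected on any fixed ball that has $\beta$ in its interior.

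\begin{table}[ht]
\centering
\small
\begin{tabular}{|>{\raggedright\arraybackslash}m{2.7cm}|>{\raggedright\arraybackslash}m{5.9cm}|>{\raggedright\arraybackslash}m{5.1cm}|}
\hline
Step & \citet{cheikhi2024} & This paper\\ \hline
Probabilistic input & Imported central limit theorem for least squares on a trajectory, and a diagonal analogue & Fourth moment of a sum of independent variables\\ \hline
Linearization & Equivalence of LSTD with a plug-in estimator, matrix delta method, three-term expansion & One exact identity per estimator, with a common remainder bound\\ \hline
Variance & Kronecker-product covariance lemma and asymptotic independence & Pythagoras' theorem\\ \hline
Convergence of expectations & Not addressed & Follows from the same remainder bound, after projection\\ \hline
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{table:summary}
\end{table}

\section{Related work}

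The only earlier proof of the theorem that we know is that of \citet{cheikhi2024}. The variance formulas in Theorem~\ref{thm:gap} are theirs, including the extension to arbitrary diagonal systems. We use none of their lemmas.

\citet{tu2019} prove an analogous gap for quadratic rewards, and their Lemma A.1 is the central limit theorem on which Cheikhi and Russo rely. They also use the Bellman equation to write the LSTD error as an inverse matrix times a sum of noise terms. This standard identity, our equation \eqref{eq:errL}, reflects the instrumental-variable construction of LSTD by \citet{bradtke1996}. It can be used to shorten the original proof, but the resulting argument still needs a law of large numbers and a central limit theorem for dependent data, and it still describes only the limit laws. Tu and Recht are attentive to this last point: they threshold their plug-in estimator to obtain uniform integrability, and state only a lower bound on the risk of LSTD.

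Our treatment of the remainder is the classical way of computing moments of a bounded smooth function of sample averages \citep[Section 27.7]{cramer1946}. Diagonalizing a Gaussian quadratic form, as we do in Appendix~\ref{app:moment}, is equally classical. Our contribution is to see that these two devices reduce the whole comparison to a count.

Moments of least-squares estimates of autoregressive coefficients are known to converge \citep{bhansali1991}, but this property need not survive the inversion that turns a model into a value function. Proposition~\ref{prop:infinite} is a counterpart of the well-known lack of moments of just-identified instrumental-variable estimators; see, e.g., \citet{mariano1977}.

\section{Problem formulation}

Fix $\gamma\in(0,1]$, $\sigma>0$, $\theta\in\mathbb R^d$ and $A=\Diag(a_1,\dots,a_d)$ with all $|a_i|<1$. We observe the transitions $t=1,\dots,n$ of the system
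\[
X^{(t+1)}=AX^{(t)}+\epsilon^{(t)},\qquad R^{(t)}=\theta^\top X^{(t)}+\eta^{(t)},
\]
where the scalars $\eta^{(t)},\epsilon^{(t)}_1,\dots,\epsilon^{(t)}_d$, $t\ge1$, are independent $\mathcal N(0,\sigma^2)$. The original paper does not specify the initial state. We let $X^{(1)}$ be any Gaussian vector independent of the noise, possibly degenerate, which covers the stationary start and every deterministic start. The value function parameter $\beta$ and the stationary covariance $P$ are given by
\[
(I_d-\gamma A)\beta=\theta,\qquad P=\Diag(p_1,\dots,p_d),\qquad p_i=\frac{\sigma^2}{1-a_i^2}.
\]
The difference $\E[X^{(t)}X^{(t)\top}]-P$ is multiplied by $A$ on both sides at each step, so it decays geometrically.

The two estimators are
\[
\bL=\Big(\sum_{t=1}^nX^{(t)}(X^{(t)}-\gamma X^{(t+1)})^\top\Big)^{-1}\sum_{t=1}^nR^{(t)}X^{(t)},
\qquad
\hat\beta_{{\rm diag},i}=\frac{\hat\theta_i}{1-\gamma\hat a_i}.
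\]
Here $\hat\theta$ is the least-squares coefficient of $R^{(t)}$ on $X^{(t)}$, and $\hat a_i$ is that of $X_i^{(t+1)}$ on $X_i^{(t)}$. Norms are Euclidean for vectors and Frobenius for matrices. Constants $C$, and those implicit in $O(\cdot)$, never depend on $n$ or on time indices.

The next result explains why the error criterion requires care. It plays no part in the proof of the theorem, and is proved in Appendix~\ref{app:infinite}.

\begin{proposition}\label{prop:infinite}
For every $n>d$, both estimators are almost surely well defined, and $\E\|\bL-\beta\|^2=\E\|\bD-\beta\|^2=\infty$.
\end{proposition}

\begin{definition}[Asymptotic MSE]\label{def:mse}
An estimator $\hat\beta$ has \emph{asymptotic mean-squared error} $v$ if both of the following hold.
\begin{enumerate}
\item[(i)] The sequence $\sqrt n(\hat\beta-\beta)$ is tight, and each of its subsequential limits in distribution $Z$ satisfies $\E\|Z\|^2=v$.
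\item[(ii)] For every closed ball $B$ with $\beta$ in its interior, $n\,\E\|\Pi_B\hat\beta-\beta\|^2\to v$, where $\Pi_B$ is the projection on $B$.
\end{enumerate}
\end{definition}

Property (i) describes the quantity computed by \citet{cheikhi2024}. In (ii), a large ball centered at the origin gives the ordinary MSE of an implementable estimator. The ball of radius $K$ centered at $\beta$ gives the capped loss $\min(\|\hat\beta-\beta\|^2,K^2)$ of the unmodified estimator.

\section{Diagonal linear dynamics, linear rewards}

\subsection{Sample correlations}

Both estimation errors are functions of the three averages
\[
G=\frac1n\sum_{t=1}^nX^{(t)}X^{(t)\top},\qquad
S=\frac1n\sum_{t=1}^nX^{(t)}\epsilon^{(t)\top},\qquad
u=\frac1n\sum_{t=1}^nX^{(t)}\eta^{(t)}.
\]
Their means are $P+O(1/n)$, $0$ and $0$. The accidental correlations of the introduction are $u_i,S_{i1},\dots,S_{id}$. We need one bound on the fluctuations of these averages, whose short proof is in Appendix~\ref{app:moment}.

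\begin{lemma}\label{lem:moment}
Let $\Delta=\|G-P\|+\|S\|+\|u\|$. Then $\E[\Delta^4]=O(n^{-2})$.
\end{lemma}

\subsection{Statistical inefficiency of LSTD}

\begin{theorem}\label{thm:gap}
Let $w_i=(1-a_i^2)/(1-\gamma a_i)^2$. The two estimators have asymptotic mean-squared errors
\[
v_{\rm LSTD}=\sum_{i=1}^dw_i\big(1+\gamma^2\|\beta\|^2\big),\qquad
v_{\rm diag}=\sum_{i=1}^dw_i\big(1+\gamma^2\beta_i^2\big).
\]
In particular, if $A=\lambda I_d$ and $\theta=\boldsymbol 1_d$, then for every ball $B$ as in Definition~\ref{def:mse},
\[
\lim_{n\to\infty}\frac{\E\|\Pi_B\bL-\beta\|^2}{\E\|\Pi_B\bD-\beta\|^2}
=\frac{v_{\rm LSTD}}{v_{\rm diag}}
=\frac{1+d\kappa}{1+\kappa}=\Theta(d),
\qquad\text{where }\kappa=\frac{\gamma^2}{(1-\gamma\lambda)^2}.
\]
\end{theorem}

\begin{proof}
\textbf{The errors.} Substituting the system equations in the definitions gives
\[
\big(G(I_d-\gamma A)-\gamma S\big)\bL=G\theta+u,\qquad
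\hat\theta=\theta+G^{-1}u,\qquad
\hat a_i=a_i+S_{ii}/G_{ii}.
\]
Since $\theta=(I_d-\gamma A)\beta$, it follows that
\begin{align}
\bL-\beta&=\big(G(I_d-\gamma A)-\gamma S\big)^{-1}(u+\gamma S\beta),\label{eq:errL}\\
\hat\beta_{{\rm diag},i}-\beta_i&=\frac{(G^{-1}u)_i+\gamma\beta_iS_{ii}/G_{ii}}{1-\gamma a_i-\gamma S_{ii}/G_{ii}}.\label{eq:errD}
\end{align}
The right-hand sides are rational functions of $(G,S,u)$ that do not depend on $n$. They are smooth near $(P,0,0)$ and vanish at that point, where their linear terms are
\begin{equation}\label{eq:linear}
L_{{\rm LSTD},i}=\frac{u_i+\gamma\sum_{j=1}^d\beta_jS_{ij}}{p_i(1-\gamma a_i)},
\qquad
L_{{\rm diag},i}=\frac{u_i+\gamma\beta_iS_{ii}}{p_i(1-\gamma a_i)}.
\end{equation}

\textbf{The count.} Fix $i$. The $n(d+1)$ products $X_i^{(t)}\eta^{(t)}$ and $X_i^{(t)}\epsilon_j^{(t)}$ are pairwise orthogonal in $L^2$. Indeed, given two of them, a noise factor with the largest time index is centered and independent of the other three factors. Hence $u_i,S_{i1},\dots,S_{id}$ are orthogonal, and each has second moment $\sigma^2\E[G_{ii}]/n$. Since $\E[G_{ii}]\to p_i$ and $\sigma^2/p_i=1-a_i^2$, Pythagoras' theorem gives
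\begin{equation}\label{eq:count}
n\,\E[L_{{\rm LSTD},i}^2]\to w_i\big(1+\gamma^2\|\beta\|^2\big),\qquad
n\,\E[L_{{\rm diag},i}^2]\to w_i\big(1+\gamma^2\beta_i^2\big).
\end{equation}

\textbf{The remainder.} Let $(\hat\beta,L,v)$ refer to either estimator. By \eqref{eq:linear} and \eqref{eq:count}, $\|L\|\le C\Delta$ and $n\,\E\|L\|^2\to v$. Fix a ball $B$. We claim that
\begin{equation}\label{eq:remainder}
\|\Pi_B\hat\beta-\beta-L\|\le C\Delta^2 .
\end{equation}
Take a small enough constant $\delta>0$. If $\Delta\le\delta$, then $\hat\beta\in B$ and \eqref{eq:remainder} is Taylor's theorem for \eqref{eq:errL} or \eqref{eq:errD}. If $\Delta>\delta$, the left-hand side is at most $\operatorname{diam}(B)+C\Delta\le(\operatorname{diam}(B)/\delta^2+C/\delta)\Delta^2$. This proves the claim.

By \eqref{eq:remainder} and Lemma~\ref{lem:moment}, the difference between $\sqrt n(\Pi_B\hat\beta-\beta)$ and $\sqrt nL$ tends to zero in $L^2$, which proves (ii). Moreover $\mathbb P(\hat\beta\notin B)\le\mathbb P(\Delta>\delta)\to0$, so the difference between $\sqrt n(\hat\beta-\beta)$ and $\sqrt nL$ tends to zero in probability. By the same lemma, $\sqrt nL$ has bounded fourth moments. It is therefore tight and its squared norm is uniformly integrable, which proves (i).

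Finally, if $A=\lambda I_d$ and $\theta=\boldsymbol 1_d$, the weights $w_i$ are equal and $\gamma^2\beta_i^2=\kappa$ for every $i$.
\end{proof}

Since $\kappa\ge\gamma^2/4$, the limiting ratio lies between $\gamma^2d/5$ and $d$ for all $\lambda\in(-1,1)$ and $\sigma>0$. For the values $\lambda=\gamma=0.9$ simulated by \citet{cheikhi2024}, it is approximately $0.96\,d+0.04$.

\section{Conclusion}

The gap between LSTD and the diagonal estimator can be read from equation \eqref{eq:linear}. The two linear terms differ exactly by the contributions of the $S_{ij}$ with $j\neq i$, which measure an apparent influence of component $i$ on component $j$. A learner with the diagonal model knows that there is no such influence and discards these terms. LSTD is given only the class of linear value functions and keeps them. They are orthogonal to the rest of the error, so each adds its full variance.

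\appendix

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Let $W^{(t)}=(X^{(t)},\epsilon^{(t)},\eta^{(t)})\in\mathbb R^{2d+1}$. The averages $G,S,u$ are blocks of $\frac1n\sum_tW^{(t)}W^{(t)\top}$, and their means are within $O(1/n)$ of $P,0,0$. By polarization, it suffices to fix $h\in\mathbb R^{2d+1}$ and show that the Gaussian vector $Y=(h^\top W^{(t)})_{t\le n}$ satisfies
\[
\E\Big[\big(\|Y\|^2-\E\|Y\|^2\big)^4\Big]=O(n^2).
\]

Choose $\rho$ with $\max_i|a_i|<\rho<1$. For $t>s$, the vector $W^{(t)}$ is the sum of $(A^{t-s-1}X^{(s+1)},0,0)$ and a vector independent of $W^{(s)}$. Second moments are bounded in time, so $|\mathrm{Cov}(Y_s,Y_t)|\le C\rho^{|t-s|}$. The covariance matrix of $Y$ thus has bounded absolute row sums, and hence bounded eigenvalues. Also $|\E Y_t|\le C\rho^t$, so $\|\E Y\|$ is bounded.

In an orthonormal eigenbasis of this covariance matrix, the coordinates $Z_1,\dots,Z_n$ of $Y$ are independent Gaussians whose means and variances are bounded uniformly in $n$. Therefore $\|Y\|^2-\E\|Y\|^2$ is the sum of the independent centered variables $\zeta_k=Z_k^2-\E Z_k^2$, which have bounded fourth moments. Expanding the fourth power,
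\[
\E\Big[\Big(\sum_{k=1}^n\zeta_k\Big)^4\Big]=\sum_k\E[\zeta_k^4]+3\sum_{k\ne l}\E[\zeta_k^2]\,\E[\zeta_l^2]=O(n^2).\tag*{$\square$}
\]

\section{Proof of Proposition~\ref{prop:infinite}}\label{app:infinite}

Write $x=X^{(n)}$ and $y=X^{(n+1)}$. The states $X^{(2)},\dots,X^{(n)}$ have a joint density and there are at least $d$ of them. So, almost surely, $G$ is invertible and every coordinate of $x$ is nonzero. Condition on $X^{(1)},\dots,X^{(n)}$, so that $y\sim\mathcal N(Ax,\sigma^2I_d)$.

Where it is defined, each estimator is an affine function of $\eta^{(n)}$, with a slope $m\in\mathbb R^d$ that depends only on the states. Integrating over $\eta^{(n)}$ first gives $\E\|\hat\beta-\beta\|^2\ge\sigma^2\E\|m\|^2$. A nondegenerate Gaussian variable $N$ has $\E[N^{-2}]=\infty$. It is therefore enough to find, under the conditioning, a coordinate of $m$ of the form $c/N$ with $c$ a nonzero constant.

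\paragraph{Diagonal estimator.}
Each $\hat a_i$ is affine in $y_i$ with nonzero coefficient $x_i/(nG_{ii})$, so $1-\gamma\hat a_i$ is a nondegenerate Gaussian. The estimator is thus almost surely defined, and $m_i=(G^{-1}x)_i/\big(n(1-\gamma\hat a_i)\big)$. Since $G^{-1}x\neq0$, some coordinate has the required form.

\paragraph{LSTD.}
The matrix to be inverted is $H-\gamma xy^\top$, where
\[
H=\sum_{t=1}^nX^{(t)}X^{(t)\top}-\gamma\sum_{t=1}^{n-1}X^{(t)}X^{(t+1)\top}
\]
is fixed by the conditioning. For nonzero $h\in\mathbb R^d$, the numbers $z_t=h^\top X^{(t)}$, $t\le n$, are not all zero, so
\[
h^\top Hh=(1-\gamma)\sum_{t=1}^nz_t^2+\frac\gamma2\Big(z_1^2+z_n^2+\sum_{t=1}^{n-1}(z_{t+1}-z_t)^2\Big)>0.
\]
Hence $H$ is invertible. Let $q=H^{-1}x\ne0$ and $N=1-\gamma y^\top q$, a nondegenerate Gaussian. Then $\det(H-\gamma xy^\top)=N\det H$, so the estimator is almost surely defined. Finally $(H-\gamma xy^\top)q=Nx$, and therefore $m=(H-\gamma xy^\top)^{-1}x=q/N$.\hfill$\square$

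\end{document}
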